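# The deterministic matrix-vector complexity of cone linear systems with unknown block scaling

Claude

*Autonomous unpublished manuscript*

**Abstract** The first-order approach of Lan, Lu and Monteiro solves a cone linear system with $m$ blocks of variables to Euclidean residual $\epsilon$ in about $2S/\epsilon$ iterations, provided that the blocks are weighted according to an unknown solution. Here $S$ is the sum of the norms of the blocks of that solution, after the blocks of the operator are scaled to have norm at most one. We determine the cost of not knowing the weights. Consider deterministic methods which access the operator through matrix-vector products, with no restriction on the dimensions or on other computation. For small $\epsilon/S$, the worst-case number of products needed is

$$\Theta\Big(\frac S\epsilon+\min\Big\{\Big(\frac{S\log m}{\epsilon}\Big)^{2/3},\ \Big(\frac S\epsilon\Big)^2\Big\}\Big).$$

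Thus the optimally weighted bound can be retained, up to a constant, if and only if $\log m=\mathcal O(\sqrt{S/\epsilon})$. We also show that $\ell_2$–$\ell_1$ matrix games and linear separability with $m\ge\epsilon^{-2}$ columns have deterministic matrix-vector complexity $\Theta(\min\{(\epsilon^{-1}\log m)^{2/3},\epsilon^{-2}\})$. This was previously known only up to polylogarithmic factors.

**Keywords** Cone programming · first-order methods · lower complexity bounds · block scaling · matrix games

**Mathematics Subject Classification** 65K05 · 68Q17 · 90C05 · 90C25 · 90C60

## 1 Introduction

Lan, Lu and Monteiro [11] wrote the optimality conditions of a cone program as a constrained cone linear system, and reduced its residual by the methods of Nesterov [14] and Nemirovski [13]. Their $\mathcal O(1/\epsilon)$ bound depends on a weight assigned to each block of variables. The best weights are determined by the relative sizes of the blocks of a solution. For one of these ratios, Subsection 5.1 of [11] reports that no sound estimate is available and resorts to a heuristic.

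With three blocks, only a constant factor is at stake. The question becomes more serious when the cone is a product of many smaller ones. Suppose that there are $m$ blocks, and let $2S/\epsilon$ be the bound of [11] under the best weights (see Subsection 2.1). Without knowledge of these weights, a Euclidean prox-function gives $\mathcal O(S\sqrt m/\epsilon)$ iterations. The block $\ell_1/\ell_2$ prox-function (see [15]) gives $\mathcal O(S\sqrt{\log m}/\epsilon)$, and the conditional gradient method [6] gives $\mathcal O(S^2/\epsilon^2)$. The lower bound of Nemirovski [12] for linear equations, extended to saddle point problems by Ouyang and Xu [16], is $\Omega(S/\epsilon)$ and does not grow with $m$.

When every block is one-dimensional, the problem is closely related to $\ell_2$–$\ell_1$ matrix games. For these games, Kornowski and Shamir [10] proved a deterministic lower bound of order $\epsilon^{-2/3}$. Karmarkar, O'Carroll and Sidford [9], improving on [8], matched it up to polylogarithmic factors. Wu and Fang [18] have obtained randomized lower bounds, with logarithmic losses. These results leave the dependence on $m$ undetermined, and the upper bound of [9] does not cover blocks of large dimension.

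In this paper we prove a lower bound which grows with $m$, and give methods which attain it. Our model allows deterministic methods and counts only products with the operator and its adjoint. For blocks of dimension at most $d$, we show that the best residual guaranteed by $N$ products of each kind is of order

$$S\,\frac{\sqrt{\min\{d,N\}}+\min\{\log m,N\}}{N^{3/2}},$$

provided that $d\ge2(N+2)$ or $m\ge(N+2)^3$. The upper bound holds without this proviso. Hence the factor $\sqrt{\log m}$ can be removed from the term of order $1/\epsilon$, but an additive cost remains. For systems of equations over a convex set, with $\log m=o(\sqrt N)$, one of our methods reaches residual at most $(1+o(1))S/N$ with no information about the solution. This is half of the optimally weighted bound of [11]. Our methods store past products and solve a convex program at each iteration, so their iterations cost more arithmetic than those of [11].

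Several ingredients are borrowed. The lower bound combines the resisting oracle technique of [12,10] with a vertex argument in the style of Beck and Fiala [1]. The methods generate orthogonal residuals as in Craig's method [4], and average them as in the classical relation between Galerkin and minimal residual iterates [2]. Entropy minimization subject to all past constraints comes from totally corrective boosting [17]. Second-order corrections to multiplicative weights appear in [3,7]. The principle that an unsuccessful step reveals a substantial part of the operator is central to [8,9]. The new parts are the adversary of Section 3 and the growing prox-function of Section 4.

Section 2 describes the problem and states the main theorem. The lower bounds are proved in Section 3 and the upper bounds in Section 4. Section 5 treats matrix games, and Section 6 lists some remaining questions.

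### 1.1 Notation

All spaces are finite-dimensional and Euclidean, and are identified with their duals. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{dist}_{\mathcal C}$ for the distance to a set $\mathcal C$. For $u=(u_1,\dots,u_m)$ in a product space $U=U_1\times\dots\times U_m$, let

$$|u|:=\sum_{i=1}^m\|u_i\|.$$

Sequences in $U$ are indexed by superscripts. Logarithms are natural. For probability vectors $\pi'$ and $\pi>0$, we set $\mathrm{KL}(\pi',\pi):=\sum_i\pi_i'\log(\pi_i'/\pi_i)$.

## 2 The block scaling problem for cone programming

In this section we recall how weights enter the bound of [11], and then state our main result.

### 2.1 Weighted formulation

Let $\mathcal U\subseteq U$ be a closed convex set, $\mathcal K^*\subseteq V$ a closed convex cone, $e\in V$, and $\mathcal Eu=\sum_i\mathcal E_iu_i$ a linear operator from $U$ to $V$. We consider the system

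$$\mathcal Eu-e\in\mathcal K^*,\qquad u\in\mathcal U,\tag{1}$$

and call $\mathrm{dist}_{\mathcal K^*}(\mathcal Eu-e)$ the residual of $u\in\mathcal U$. The main example in [11], which has $\mathcal K^*=\{0\}$, is the primal-dual system

$$\mathcal A^*y+s=c,\qquad\mathcal Ax=b,\qquad\langle c,x\rangle=\langle b,y\rangle,\qquad x\in\mathcal L,\ s\in\mathcal L^*,\tag{2}$$

of the cone program $\min\{\langle c,x\rangle:\mathcal Ax=b,\ x\in\mathcal L\}$.

Suppose that $\bar u$ solves (1), that $0\in\mathcal U$, and that positive bounds $F_i\ge\|\mathcal E_i\|$ are given. Apply Corollary 1 of [11] from the origin with the norm $(\sum_i\theta_i^2\|u_i\|^2)^{1/2}$, and estimate the norm of $\mathcal E$ as in Subsection 5.1 there. Up to rounding, the resulting iteration bound is

$$\frac2\epsilon\Big(\sum_i\frac{F_i^2}{\theta_i^2}\Big)^{1/2}\Big(\sum_i\theta_i^2\|\bar u_i\|^2\Big)^{1/2}.$$

By the Cauchy–Schwarz inequality, its infimum over $\theta$ is $2S/\epsilon$, where $S=\sum_iF_i\|\bar u_i\|$. The best weights have $\theta_i^2$ proportional to $F_i/\|\bar u_i\|$.

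Replacing $u_i$ by $F_iu_i$, we may take every $F_i$ to be one. We therefore work under the following assumption.

**Assumption 1** *For every $i$, we have $\dim U_i\le d$ and $\|\mathcal E_i\|\le1$. System (1) has a solution $\bar u$ with $|\bar u|\le S$, where $S>0$.*

### 2.2 Matrix-vector complexity

An *$N$-product method* is a deterministic procedure which is given $S$ and all the data except $\mathcal E$. It requests at most $N$ products with $\mathcal E$ and at most $N$ products with $\mathcal E^*$, adaptively and in any order. It then outputs a point of $\mathcal U$. No span condition is imposed, and all other computation is free.

Let $R(m,d,N)$ be the infimum, over $N$-product methods, of the worst-case ratio of the output's residual to $S$. The worst case is taken over all systems satisfying Assumption 1, with $\dim V$ unrestricted. Define

$$B(m,d,N):=\frac{\sqrt{\min\{d,N\}}+\min\{\log m,N\}}{N^{3/2}}.$$

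**Theorem 1** *There is an absolute constant $C$ such that $R(m,d,N)\le C\,B(m,d,N)$ for all $m,d,N\ge1$. If $d\ge2(N+2)$ or $m\ge(N+2)^3$, then also $R(m,d,N)\ge B(m,d,N)/C$, even for systems with $\mathcal K^*=\{0\}$.*

The proof is completed at the end of Section 4.

**Corollary 1** *Suppose that the block dimensions are unrestricted and that $\epsilon/S$ is below a suitable absolute constant. The least $N$ for which an $N$-product method guarantees residual $\epsilon$ is*

$$\Theta\Big(\frac S\epsilon+\min\Big\{\Big(\frac{S\log m}{\epsilon}\Big)^{2/3},\ \Big(\frac S\epsilon\Big)^2\Big\}\Big).$$

*Proof.* By Theorem 1, $\sup_dR(m,d,N)$ is of order $N^{-1}+\min\{N^{-3/2}\log m,\ N^{-1/2}\}$. Set each of the two terms against $\epsilon/S$ and solve for $N$. ∎

If the norms $\|\bar u_i\|$ are known, then $\mathcal O(S/\epsilon)$ products suffice for every $m$. The second term in Corollary 1 is therefore the cost of not knowing them.

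## 3 Lower bounds for the block scaling problem

In this section we prove the following result. Part (a) is Nemirovski's chain construction, spread over several blocks. Part (b) is the new bound.

**Theorem 2** *Let $n=N+2$, $S=1$ and $\mathcal K^*=\{0\}$, and fix an $N$-product method.*

*a) If $md\ge2n$, there is a system satisfying Assumption 1, with $\mathcal U=U$, on which the output has residual at least*

$$\frac1{2n\sqrt{\lceil2n/d\rceil}}\ \ge\ \frac{\sqrt{\min\{d,n\}}}{4n^{3/2}}.$$

*b) Let $m>n^2$ and $U=\mathbb R^m$, with one-dimensional blocks. Let $\mathcal U$ be any closed convex set containing the coordinate vectors. There is a system satisfying Assumption 1, solved by a coordinate vector, on which the output has residual at least*

$$\frac{1-(n^2/m)^{1/n}}{\sqrt{2n}}\ \ge\ \frac{\min\{\log(m/n^2),\,n\}}{3n^{3/2}}.\tag{3}$$

The proof uses two lemmas. A *selection rule* is a procedure which, for $k=1,\dots,n$, sees vectors $u^1,\dots,u^{k-1}\in U$ and returns a vector $h^k\in U$ orthogonal to all of them. We set $h^0=0$.

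**Lemma 1** *Fix a selection rule, numbers $\gamma,\mu>0$, and a unit vector $v_1\in V=\mathbb R^{2n}$. Let $e=\gamma\mu v_1$. For every $N$-product method, there are vectors $h^1,\dots,h^n$ produced by the rule and an orthonormal family $v_1,\dots,v_n$ such that, on the operator*

$$\mathcal Eu=\gamma\sum_{k=1}^n\langle h^k-h^{k-1},u\rangle\,v_k,\tag{4}$$

*the output $\hat u$ satisfies $\|\mathcal E\hat u-e\|\ge\gamma\mu/\sqrt n$. Moreover, $\mathcal E\bar u=e$ whenever $\langle h^k,\bar u\rangle=\mu$ for $k=1,\dots,n$.*

*Proof.* By adding zero queries, we may assume that exactly $N$ products with $\mathcal E$ are requested. Call their arguments $u^1,\dots,u^N$, and treat the output as a last query $u^{N+1}$.

Initially $v_1$ and $h^1$ are fixed. When $u^j$ is submitted, obtain $h^{j+1}$ from the rule. Also choose a unit vector $v_{j+1}$ orthogonal to $v_1,\dots,v_j$ and to all arguments submitted so far to $\mathcal E^*$. There are fewer than $2n$ conditions, so this is possible. Answer each query, of either kind, using only the terms of (4) which have been defined at that time.

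These answers agree with the final operator. Indeed, for $k\ge j+2$, both $h^k$ and $h^{k-1}$ are orthogonal to $u^j$. Likewise, every $v_k$ defined after a query to $\mathcal E^*$ is orthogonal to the argument of that query.

Since $h^n$ is orthogonal to $\hat u=u^{n-1}$, the sum in (4) telescopes to give

$$\Big\langle\sum_{k=1}^nv_k,\ \mathcal E\hat u-e\Big\rangle=\gamma\langle h^n,\hat u\rangle-\gamma\mu=-\gamma\mu.$$

The bound follows from the Cauchy–Schwarz inequality. The last assertion is immediate from (4). ∎

The next lemma lets a selection rule keep most of the coordinate vectors as candidate solutions.

**Lemma 2** *Let $J\subseteq\{1,\dots,m\}$, $0<\mu<1$, and $u^1,\dots,u^{k-1}\in\mathbb R^m$. There is a vector $h$, orthogonal to $u^1,\dots,u^{k-1}$, which vanishes outside $J$ and satisfies*

$$\mu-1\le h_i\le\mu\quad(i\in J),\qquad\#\{i\in J:h_i=\mu\}\ge(1-\mu)\,\#J-k.$$

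*Proof.* Intersect the box $[\mu-1,\mu]^J$ with the $k-1$ orthogonality equations and the equation $\sum_{i\in J}h_i=0$. The resulting polytope contains the origin, so it has a vertex $h$. At most $k$ coordinates of $h$ lie strictly between their bounds. The numbers $h_i+1-\mu$, $i\in J$, belong to $[0,1]$ and sum to $(1-\mu)\#J$. Hence at least $(1-\mu)\#J-k$ of them equal one. ∎

**Proof of Theorem 2.** a) Let $m'=\lceil2n/d\rceil\le m$, and take blocks of dimension $d$. The first $m'$ blocks have total dimension at least $2n$. We can therefore select a unit vector $h^k$, supported on these blocks, which is orthogonal to $h^1,\dots,h^{k-1}$ and $u^1,\dots,u^{k-1}$.

Take $\gamma=1/2$ and $\mu=(m'n)^{-1/2}$. The operator (4) is half the difference of two contractions, so $\|\mathcal E\|\le1$. The vector $\bar u=\mu\sum_kh^k$ is a solution, and $|\bar u|\le\sqrt{m'}\,\|\bar u\|=1$. Lemma 1 gives the first bound. The second follows from $m'\le3n/\min\{d,n\}$.

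b) Take $\gamma=1/\sqrt2$ and $\mu=1-(n^2/m)^{1/n}$. Let $h^1=(\mu,\dots,\mu)$ and $J_1=\{1,\dots,m\}$. For $k\ge2$, select $h^k$ by Lemma 2 with $J=J_{k-1}$, and put $J_k=\{i\in J_{k-1}:h^k_i=\mu\}$. Then

$$\#J_n\ge(1-\mu)^{n-1}m-\sum_{k=2}^nk>(1-\mu)^nm-n^2=0.$$

By Lemma 1, the coordinate vector of any $i\in J_n$ is a solution.

We next bound the columns of (4). If $i\in J_n$, the column has norm $\gamma\mu\le1$. Otherwise, the sequence $h^0_i,h^1_i,\dots,h^n_i$ has the form $0,\mu,\dots,\mu,\beta$, possibly followed by zeros, with $\beta\in[\mu-1,\mu]$. The squared norm of the column is thus at most

$$\tfrac12\big[\mu^2+(\mu-\beta)^2+\beta^2\big].$$

This expression is convex in $\beta$ and is at most one at both endpoints. Assumption 1 therefore holds, and Lemma 1 gives the first bound in (3). The second follows from $1-\exp(-z)\ge\frac12\min\{z,1\}$ for $z\ge0$. ∎

Both bounds apply to primal-dual systems of the form (2), with $N$ replaced by $2N$. Take the operator and right-hand side constructed above as $\mathcal A$ and $b$, and let $c=0$. Take $\mathcal L=U$ in part (a) and $\mathcal L=\mathbb R^m_+$ in part (b). Then $(\bar u,0,0)$ solves (2), and the residual of (2) is at least $\|\mathcal Ax-b\|$. A product with the operator of (2), or with its adjoint, needs one product with $\mathcal A$ and one with $\mathcal A^*$. In particular, the cost of unknown weights already occurs in linear programming.

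## 4 First-order methods for the block scaling problem

In this section we give two methods. The first treats $\mathcal K^*=\{0\}$, has a small constant, and does not use $S$. The second uses $S$ and attains the bound of Theorem 1 for every cone.

Both methods treat the weights as variables. Let

$$\Omega:=\{w=(p,u)\in\mathbb R^m\times U:\ \|u_i\|\le p_i\ \text{for all }i\}.$$

To $w\in\Omega\setminus\{0\}$ we associate

$$t=\sum_ip_i,\qquad\pi=p/t,\qquad x_i=u_i/p_i,$$

with $x_i=0$ if $p_i=0$. Thus $\|x_i\|\le1$. The same letters, with primes or tildes, refer to points $w'$ and $\tilde w$.

Given $\rho\ge1$, set

$$\kappa:=2+2\log m,\qquad\Lambda:=\rho+2\kappa.$$

For an orthogonal projector $P$ on $V$, define

$$\Phi_P(w):=\kappa t+\sum_{i=1}^m\Big[2p_i\log\frac{mp_i}t+\frac{(1+\rho/2)\|u_i\|^2+\|P\mathcal E_iu_i\|^2}{p_i}+\frac{p_i\|P\mathcal E_i\|_F^2}{2\rho}\Big],\tag{5}$$

where a summand with $p_i=0$ is zero. This function is known once $\mathcal E^*$ has been applied to a basis of the range of $P$.

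For $p>0$, let $D_P(w';w):=\Phi_P(w')-\Phi_P(w)-\langle\nabla\Phi_P(w),w'-w\rangle$. Proposition 1 of the Appendix shows that $\Phi_P$ is convex and continuous on $\Omega$, that

$$\kappa t\le\Phi_P(w)\le\Lambda t\qquad\text{if }\min\{d,\operatorname{rank}P\}\le\rho^2,\tag{6}$$

and that

$$D_P(w';w)\ge t'\Big[2\,\mathrm{KL}(\pi',\pi)+\Big(1+\frac\rho2\Big)\sum_i\pi_i'\|x_i'-x_i\|^2\Big].\tag{7}$$

Finally, let $v$ be a unit vector with $Pv=0$, and put $a=\mathcal E^*v$, so that $\|a_i\|\le1$. Adding $v$ to the range of $P$ increases $\Phi_P(w)$ by

$$I_v(w):=t\sum_i\pi_i\Big(\langle a_i,x_i\rangle^2+\frac{\|a_i\|^2}{2\rho}\Big).\tag{8}$$

### 4.1 A method for systems of equations

Assume that $\mathcal K^*=\{0\}$.

**Orthogonal residual method:**

0) Given $N$, set $\rho=\sqrt{\min\{d,N+1\}}$ and $k=1$. Choose a unit vector $v_1$ whose span contains $e$.

1) Compute $\mathcal E^*v_k$. Let $P_k$ be the projector onto the span of $v_1,\dots,v_k$, and find

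$$w^k=(p^k,u^k)\in\operatorname{Argmin}\{\Phi_{P_k}(w):\ w\in\Omega,\ u\in\mathcal U,\ P_k(\mathcal Eu-e)=0\}.\tag{9}$$

2) Compute $\mathcal Eu^k$ and $r_k=\|\mathcal Eu^k-e\|$. If $r_k=0$, output $u^k$. Otherwise set $v_{k+1}=(\mathcal Eu^k-e)/r_k$.

3) If $k<N$, increase $k$ by one and return to step 1. Otherwise output $\hat u=\sum_kr_k^{-2}u^k/\sum_kr_k^{-2}$.

**end**

The constraint in (9) makes the vectors $v_k$ orthonormal.

**Theorem 3** *Suppose that Assumption 1 holds and $\mathcal K^*=\{0\}$. The above $N$-product method, which does not use $S$, outputs $\hat u\in\mathcal U$ with*

$$\|\mathcal E\hat u-e\|\le S\,\frac{\sqrt{\min\{d,N+1\}}+2\min\{2+2\log m,\ N\}}{N^{3/2}}.\tag{10}$$

The proof rests on the following inequality. It shows that a displacement in a newly revealed direction raises the prox-function by an amount *linear* in the displacement. Strong convexity alone would give a quadratic amount.

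**Lemma 3** *Let $w,w'\in\Omega\setminus\{0\}$ with $p>0$, and let $v$ be a unit vector with $Pv=0$. Then*

$$\frac{t'}t\langle v,\mathcal Eu\rangle-\langle v,\mathcal Eu'\rangle\le D_P(w';w)+I_v(w').$$

*Proof.* Put $a=\mathcal E^*v$, $z_i=\langle a_i,x_i\rangle$, $z_i'=\langle a_i,x_i'\rangle$ and $\delta_i=\|x_i'-x_i\|$. Then $z_i\in[-1,1]$. Jensen's inequality on the support of $\pi'$ gives

$$\sum_i\pi_i'\log\Big(1-\frac{z_i}2\Big)-\mathrm{KL}(\pi',\pi)\le\log\sum_i\pi_i\Big(1-\frac{z_i}2\Big)\le-\frac12\sum_i\pi_iz_i.$$

Since $-\log(1-s)\le s+s^2$ on $[-1/2,1/2]$, we obtain

$$\sum_i\pi_iz_i-\sum_i\pi_i'z_i'\le2\,\mathrm{KL}(\pi',\pi)+\sum_i\pi_i'\Big(z_i-z_i'+\frac{z_i^2}2\Big).$$

Moreover,

$$z_i-z_i'\le\|a_i\|\delta_i\le\frac\rho2\delta_i^2+\frac{\|a_i\|^2}{2\rho},\qquad\frac{z_i^2}2\le(z_i')^2+\delta_i^2.$$

Substitute these two estimates, multiply by $t'$, and compare with (7) and (8). ∎

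**Proof of Theorem 3.** The point $((\|\bar u_i\|)_i,\bar u)$ is feasible in (9). By (6), the minimum in (9) is attained, and its value $\phi_k$ is at most $\Lambda S$.

We may assume that $r_1,\dots,r_N>0$. For the analysis only, define $w^{N+1}$ and $\phi_{N+1}$ by (9) as well. Write $t_k=\sum_ip_i^k$.

If $u^1$ were zero, the constraint in (9) would give $e=0$ and hence $r_1=0$. Thus $\phi_1>0$. The objectives in (9) increase with $k$ and the feasible sets decrease, so all $\phi_k$ and $t_k$ are positive. Proposition 1(c) then implies $p^k>0$.

The point $w^{k+1}$ is feasible for the $k$th problem. The optimality condition at $w^k$ therefore gives

$$D_{P_k}(w^{k+1};w^k)+I_{v_{k+1}}(w^{k+1})\le\phi_{k+1}-\phi_k.$$

Since $v_{k+1}$ is orthogonal to $e$, we have $\langle v_{k+1},\mathcal Eu^k\rangle=r_k$ and $\langle v_{k+1},\mathcal Eu^{k+1}\rangle=0$. Lemma 3 yields

$$\frac{t_{k+1}}{t_k}\,r_k\le\phi_{k+1}-\phi_k,\qquad k=1,\dots,N.$$

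Let $q=\phi_1/\phi_{N+1}\in(0,1]$. By (6), $t_1/t_{N+1}\le q\Lambda/\kappa$. Multiplying the above inequalities and using the arithmetic-geometric mean inequality, we find

$$\prod_{k=1}^Nr_k\le\frac{t_1}{t_{N+1}}\Big(\frac{\phi_{N+1}-\phi_1}N\Big)^N\le\frac\Lambda\kappa\,q(1-q)^N\Big(\frac{\Lambda S}N\Big)^N\le\Big(\frac{\Lambda S}N\Big)^N.$$

The last step uses

$$q(1-q)^N\le\frac{N^N}{(N+1)^{N+1}}\le\frac1{2(N+1)},\qquad\frac\Lambda\kappa\le2+\frac{\sqrt{N+1}}2\le2(N+1).$$

We also have $r_k\le\|\mathcal Eu^k\|\le t_k\le\Lambda S/\kappa$. As the residual vectors are orthogonal,

$$\|\mathcal E\hat u-e\|=\Big(\sum_kr_k^{-2}\Big)^{-1/2}\le\frac1{\sqrt N}\Big(\prod_kr_k\Big)^{1/N}\le\frac{(\rho+2\kappa)S}{\sqrt N\,\max\{N,\kappa\}}.$$

This implies (10), both when $\kappa\le N$ and when $\kappa>N$. ∎

A slack block extends the method to every cone, if the dependence on $d$ is given up.

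**Corollary 2** *Under Assumption 1, with any $\mathcal K^*$, there is an $N$-product method which does not use $S$ and whose output has residual at most*

$$2S\,\frac{\sqrt{N+1}+4+4\log(m+1)}{N^{3/2}}.$$

*Proof.* Apply Theorem 3 to the system $\mathcal Eu-s=0$, $(u,s)\in\mathcal U\times(e+\mathcal K^*)$, with $s$ as one more block. It has the solution $(\bar u,\mathcal E\bar u)$, whose block norms sum to at most $2S$. Moreover, $\mathrm{dist}_{\mathcal K^*}(\mathcal Eu-e)\le\|\mathcal Eu-s\|$ for $s\in e+\mathcal K^*$. ∎

When $\log m=o(\sqrt N)$, Corollary 2 recovers the optimally weighted bound $2S/N$ with its leading constant. In the same range, (10) is asymptotically within a factor two of the lower bound $S/(2N+4)$ for a single large block.

### 4.2 A method for general cones

Let $\mathcal C\subseteq V$ be a nonempty closed convex set contained in the ball of radius $S$ about the origin. We now look for $u\in\mathcal U$ with $|u|\le S$ and $\mathcal Eu\in\mathcal C$. For system (1), we take $\mathcal C$ to be the intersection of $e+\mathcal K^*$ with that ball. Define the compact convex set

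$$\Gamma_P:=\{(w,s)\in\Omega\times\mathcal C:\ t=2S,\ u\in\mathcal U,\ |u|\le S,\ P(\mathcal Eu-s)=0\}.$$

**Variant for general cones:**

0) Given $M\ge1$, set $\rho=\sqrt{\min\{d,2M\}}$, $\sigma=4\Lambda S/M$, $P_1=0$ and $k=1$.

1) If $\Gamma_{P_k}$ is empty, report infeasibility. Otherwise, let $(w^k,s^k)$ minimize $\Phi_{P_k}(w)$ over $\Gamma_{P_k}$, with value $\phi_k$. If $k=M+1$, go to step 4.

2) Compute $\mathcal Eu^k$, and find

$$(\tilde w^k,\tilde s^k)\in\operatorname{Argmin}\{\|(I-P_k)(\mathcal Eu^k-s)\|:\ (w,s)\in\Gamma_{P_k},\ \Phi_{P_k}(w)\le\phi_k+\sigma\}.\tag{11}$$

3) Compute $f_k=\mathcal E\tilde u^k-\tilde s^k$. Obtain $P_{k+1}$ by adding $f_k$ and $\mathcal Eu^k-\tilde s^k$ to the range of $P_k$, and apply $\mathcal E^*$ to these two vectors. Increase $k$ by one and return to step 1.

4) Choose convex weights $\lambda_1,\dots,\lambda_M$ which minimize $\|\sum_k\lambda_kf_k\|$, and output $\hat u=\sum_k\lambda_k\tilde u^k$.

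**end**

**Theorem 4** *Suppose that $\dim U_i\le d$ and $\|\mathcal E_i\|\le1$ for all $i$. The variant uses at most $2M$ products of each kind. If it reports infeasibility, then no $u\in\mathcal U$ with $|u|\le S$ has $\mathcal Eu\in\mathcal C$. Otherwise, its output $\hat u\in\mathcal U$ satisfies*

$$\mathrm{dist}_{\mathcal C}(\mathcal E\hat u)\le\frac S{\sqrt M}\,\min\Big\{\frac{125\Lambda}M,\ 2\Big\}.$$

We first show that $I_v$ has comparable values at points which are close in Bregman distance.

**Lemma 4** *Let $w,w',\tilde w\in\Omega$ with $t=t'=\tilde t$ and $p>0$. For every unit vector $v$ with $Pv=0$,*

$$I_v(\tilde w)\le12\,I_v(w')+8D_P(w';w)+8D_P(\tilde w;w).$$

*Proof.* Put $a=\mathcal E^*v$ and $g_i(x)=\langle a_i,x\rangle^2+\|a_i\|^2/(2\rho)$. We have

$$g_i(\tilde x_i)\le3g_i(x_i')+3\|x_i'-x_i\|^2+3\|\tilde x_i-x_i\|^2.$$

If $\tilde\pi_i\le4\pi_i'$, it follows that

$$\tilde\pi_ig_i(\tilde x_i)\le12\pi_i'g_i(x_i')+12\pi_i'\|x_i'-x_i\|^2+3\tilde\pi_i\|\tilde x_i-x_i\|^2.$$

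If $\tilde\pi_i>4\pi_i'$, then $\tilde\pi_i\le4(\sqrt{\tilde\pi_i}-\sqrt{\pi_i'})^2$. Since $g_i(\tilde x_i)\le3/2$, in this case

$$\tilde\pi_ig_i(\tilde x_i)\le12\big(\sqrt{\tilde\pi_i}-\sqrt{\pi_i}\big)^2+12\big(\sqrt{\pi_i'}-\sqrt{\pi_i}\big)^2.$$

Sum over $i$, and use the standard inequality $\sum_i(\sqrt{\pi_i'}-\sqrt{\pi_i})^2\le\mathrm{KL}(\pi',\pi)$ and its counterpart for $\tilde\pi$. After multiplication by $t$, the claim follows from (7), because $8(1+\rho/2)\ge12$. ∎

**Proof of Theorem 4.** The number of products is evident. Any $u\in\mathcal U$ with $|u|\le S$ and $\mathcal Eu\in\mathcal C$ gives a point of every $\Gamma_P$, which proves the assertion about infeasibility. Assume now that the method reaches step 4.

By (6) and monotonicity, $0\le\phi_1\le\dots\le\phi_{M+1}\le2\Lambda S$. Hence at least $M/2$ indices $k\le M$ satisfy $\phi_{k+1}-\phi_k<\sigma$. Fix such an index. We claim that

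$$\|f_k\|\le22\sigma.\tag{12}$$

Write $P=P_k$, drop the superscript $k$, and let $(w',s')=(w^{k+1},s^{k+1})$. This pair is feasible in (11). Since $t>|u|$, some $j$ has $p_j>\|u_j\|$, so Proposition 1(c) gives $p>0$. The optimality condition in step 1 shows that

$$D_P(\tilde w;w)\le\sigma,\qquad D_P(w';w)+I_v(w')\le\phi_{k+1}-\phi_k<\sigma,\tag{13}$$

for every unit vector $v$ in the range of $P_{k+1}-P$.

Consider the vectors

$$g=(I-P)(\mathcal Eu-\tilde s),\qquad\tilde g=(I-P)\mathcal E(u-\tilde u).$$

Both lie in that range. Also $f_k=g-\tilde g$, because $Pf_k=0$.

If $g\ne0$, take $v=g/\|g\|$. The optimality condition for (11) gives $\langle v,s'-\tilde s\rangle\le0$. The definition of $\Gamma_{P_{k+1}}$ gives $\langle v,\mathcal Eu'\rangle=\langle v,s'\rangle$. By Lemma 3 and (13),

$$\|g\|=\langle v,\mathcal Eu-\tilde s\rangle\le\langle v,\mathcal Eu-\mathcal Eu'\rangle<\sigma.$$

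If $\tilde g\ne0$, take $v=\tilde g/\|\tilde g\|$. By Lemmas 3 and 4 and by (13),

$$\|\tilde g\|\le D_P(\tilde w;w)+I_v(\tilde w)\le9D_P(\tilde w;w)+12\big[D_P(w';w)+I_v(w')\big]\le21\sigma.$$

This proves (12).

The vectors $f_1,\dots,f_M$ are mutually orthogonal, since $P_kf_k=0$ and $P_{k+1}f_k=f_k$. Their average over the indices considered above therefore has norm at most

$$22\sigma\sqrt{2/M}\le125\,\Lambda S/M^{3/2}.$$

Every $f_k$ has norm at most $2S$, so their average over all indices has norm at most $2S/\sqrt M$. Finally, $\mathrm{dist}_{\mathcal C}(\mathcal E\hat u)\le\|\sum_k\lambda_kf_k\|$, because $\sum_k\lambda_k\tilde s^k\in\mathcal C$. ∎

**Proof of Theorem 1.** For $N\ge2$, the upper bound follows from Theorem 4 with $M=\lfloor N/2\rfloor$. For $N=1$, any $u\in\mathcal U$ with $|u|\le S$ has residual at most $\|\mathcal E(u-\bar u)\|\le2S$.

For the lower bound, let $n=N+2$. If $m\ge n^3$, both parts of Theorem 2 apply, and $\log(m/n^2)\ge\frac13\log m$. If $m<n^3$ and $d\ge2n$, then $\log m\le3\sqrt n$, and part (a) suffices. ∎

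## 5 Consequences for matrix games

In this section we apply the preceding results to two problems studied in [8,9,10]. Let $A$ have columns $A_1,\dots,A_m$ of norm at most one, and any number of rows. Let $\Delta_m$ denote the unit simplex.

- **Problem G** ($\ell_2$–$\ell_1$ game). Find $u\in\Delta_m$ and $y$ with $\|y\|\le1$ such that $\|Au\|-\min_i\langle A_i,y\rangle\le\epsilon$.
- **Problem L** (linear separability). Given that some unit vector has inner product at least $\epsilon$ with every column, find $y$ with $\langle A_i,y\rangle>0$ for all $i$.

**Corollary 3** *Let $\epsilon$ be below a suitable absolute constant, and let $m\ge\epsilon^{-2}$. For each of Problems G and L, the worst-case number of products with $A$ and $A^*$ needed by a deterministic method is $\Theta(T)$, where*

$$T:=\min\{(\epsilon^{-1}\log m)^{2/3},\ \epsilon^{-2}\}.$$

*Proof.* For the upper bound, we maintain $u\in\Delta_m$, a vector $y$ in the unit ball, and numbers $\ell,\delta$ such that

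$$0\le\ell\le\min_i\langle A_i,y\rangle,\qquad\|Au\|\le\ell+\delta\le1.$$

Initially $y=0$, $\ell=0$ and $\delta=1$. At each stage, apply Theorem 4 with $\mathcal E=A$, $d=S=1$ and $\mathcal U=\Delta_m$. Let $\mathcal C$ be the ball of radius $\tau=\ell+\delta/3$, and choose the least $M$ for which the bound of that theorem is at most $\delta/3$.

If a point $\hat u$ is returned, then $\|A\hat u\|\le\ell+2\delta/3$, and we replace $u$ by $\hat u$. If some $\Gamma_P$ is empty, the known compact convex sets $PA\Delta_m$ and $P\mathcal C$ are disjoint. Separating them gives a unit vector $y$ in the range of $P$ with $\min_i\langle A_i,y\rangle>\tau$, and we replace $\ell$ by $\tau$. In both cases, $\delta$ can be replaced by $2\delta/3$.

A stage costs $\mathcal O(\min\{(\delta^{-1}\log m)^{2/3},\delta^{-2}\})$ products. Summing the geometric series, we solve Problem G with $\mathcal O(T)$ products. Solving it to accuracy $\epsilon/2$ also solves Problem L, since there $\|Au\|\ge\epsilon$ on $\Delta_m$.

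For the lower bound, let $n=N+2=\lfloor\eta T\rfloor$, where $\eta>0$ is a small absolute constant. Since $m\ge\epsilon^{-2}$, we can choose $\eta$ so that

$$n^2\le\eta^2(\log m)^{4/3}m^{2/3}\le m^{5/6}.$$

The right-hand side of (3) is then at least $\epsilon\min\{\eta^{-3/2}/18,\ \eta^{-1/2}/3\}$, which exceeds $\epsilon$ for small $\eta$. For small $\epsilon$, we also have $N=\Omega(T)$.

Use the construction of Theorem 2(b) with $\mathcal U=\Delta_m$, and put $A=\mathcal E-e\mathbf 1^T$. This deletes the first term of (4), so the columns still have norm at most one. Products with $A$ and $A^*$ can be simulated by products with $\mathcal E$ and $\mathcal E^*$. One column of $A$ is zero, and $Au=\mathcal Eu-e$ on $\Delta_m$. Thus the output for Problem G has gap greater than $\epsilon$.

For Problem L, we change only the last step of the construction. After the method outputs $y$, take $h^n=0$ and choose $v_n$ to be orthogonal to $y$ as well. The earlier answers and the bound on the columns remain valid. The unit vector $-(n-1)^{-1/2}\sum_{k=2}^nv_k$ has inner product $\gamma\mu/\sqrt{n-1}>\epsilon$ with every column. However, the columns indexed by the nonempty set $J_{n-1}$ equal $-\gamma\mu v_n$, and so they are orthogonal to $y$. ∎

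## 6 Concluding remarks

We have determined, up to absolute constants, how many products a deterministic method needs when the block weights of [11] are unknown and the dimensions are unrestricted. The order $S/\epsilon$ survives exactly as long as $\log m=\mathcal O(\sqrt{S/\epsilon})$. Three questions remain.

First, Theorem 1 does not cover small blocks when $m<(N+2)^3$. If $md\ge2(N+2)$, our bounds in that range differ by at most a factor $\mathcal O(\log(N+2))$.

Second, the adversary of Section 3 relies on the method being deterministic. Randomized lower bounds are available for linear equations [5] and for matrix games [18]. We do not know whether the dependence on $\log m$ found here persists under randomization.

Third, our upper bounds concern the number of products, and we report no numerical experiments. It would be useful to know whether they can be attained with a constant number of stored vectors and projections per iteration, as in the methods of [11].

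## Appendix

**Proposition 1** *Suppose that $\dim U_i\le d$ and $\|\mathcal E_i\|\le1$ for all $i$, and let $\Phi_P$ be given by (5).*

*a) $\Phi_P$ is convex and continuous on $\Omega$, and satisfies (6).*

*b) Inequality (7) holds for all $w,w'\in\Omega\setminus\{0\}$ with $p>0$.*

*c) If $t>0$ and $p_i=0$, then raising $p_i$ by a small amount strictly decreases $\Phi_P$. The same holds if that amount is also subtracted from some $p_j>\|u_j\|$.*

*Proof.* a) The function $H(p)=\sum_ip_i\log(mp_i/t)$ is the relative entropy of $p$ with respect to $(t/m,\dots,t/m)$. It is therefore convex and continuous, and $0\le H(p)\le t\log m$. For a linear map $Q$, the function $\|Qu_i\|^2/p_i$ is convex. On $\Omega$ it is at most $\|Q\|^2p_i$, which gives continuity at $p_i=0$. The remaining terms of (5) are linear and nonnegative.

Since $\|P\mathcal E_i\|\le1$, we have $\|P\mathcal E_i\|_F^2\le\min\{d,\operatorname{rank}P\}$. Under the condition in (6), it follows that

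$$\kappa t\le\Phi_P(w)\le t\Big(\kappa+2\log m+2+\frac\rho2+\frac\rho2\Big)=\Lambda t.$$

b) We have $\partial H/\partial p_i=\log(m\pi_i)$, so the Bregman distance of $H$ is $t'\,\mathrm{KL}(\pi',\pi)$. The Bregman distance of $\|Qu_i\|^2/p_i$ is

$$p_i'\|Qx_i'\|^2-2\langle Qx_i,Qu_i'\rangle+p_i'\|Qx_i\|^2=p_i'\|Q(x_i'-x_i)\|^2.$$

Add the contributions with $Q=I$, and discard the nonnegative ones with $Q=P\mathcal E_i$.

c) Here $u_i=0$. Write $H(p)=\sum_jp_j\log p_j+t\log(m/t)$. Either modification, by an amount $s\downarrow0$, changes $\Phi_P$ by $2s\log s+\mathcal O(s)$. This is negative for small $s$. ∎
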